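# A FIBRE MINIMUM PRINCIPLE AND THE CHARACTERIZATION OF QUADRATIC GROWTH IN THE OPTIMAL CONTROL OF PARTIALLY DIFFUSIVE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control of semilinear parabolic equations coupled with ordinary differential equations, with smooth nonlinearities, bounds on the control and finitely many integral constraints. When the control acts on the nondiffusing components, Pontryagin's principle and a coercive second variation no longer imply local optimality. The missing condition is a *fibre principle*: at almost every point of space, the control must solve an optimal control problem for an ordinary differential equation. For normal extremals we characterize quadratic growth in $L^s$-neighbourhoods by the global form of this principle, and in strong neighbourhoods by its local form, together with a condition on the second variation. We do not assume a convex Hamiltonian, a unique multiplier or a Legendre form. The purely parabolic case answers two questions of Bayen and Silva. Without integral constraints, we also characterize a weaker growth property for controls that jump transversally between two fibre minimizers across a smooth hypersurface.

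**Key words.** optimal control, reaction–diffusion–ODE systems, strong solutions, quadratic growth, Pontryagin multipliers

**AMS subject classifications.** 49K20, 49K40, 35K57

## 1. Introduction

Models of excitable tissue, of drugs acting on immobile cells and of pattern formation couple a quantity $y$ that diffuses with a quantity $w$ that does not. Their controlled versions read
$$\partial_t y-D\Delta y+\varphi(t,x,y,w,u)=0,\qquad \partial_t w=g(t,x,y,w,u).$$
We ask when a control is locally optimal for such a system.

For a single parabolic equation with control bounds, Bayen and Silva [2], following the elliptic study [1], showed that quadratic growth in the strong sense is equivalent to a strict Pontryagin inequality together with coercivity of the second variation. They deduced that strong and $L^s$ neighbourhoods give the same notion of quadratic growth. With finitely many state constraints, their characterizations require a quadratic Hamiltonian and additional qualification conditions. They left two problems open [2, section 3.3]: to prove second order necessary conditions involving only Pontryagin multipliers, and to remove the Legendre form assumption from the sufficient conditions.

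That theory rests on the compactness of the control-to-state map, which is lost when $g$ depends on $u$. A perturbation supported in a thin cylinder $(0,T)\times B$ is small in every $L^s$ with $s<\infty$, but it can move $w$ by an amount of order one. Its cost is not measured by the Hamiltonian. We show that it is measured by an ODE control problem on each *fibre* $(0,T)\times\{x\}$, in which $y$ and its adjoint state are frozen. Our results are the following.

- Local solutions satisfy a second order necessary condition that involves only multipliers for which the control solves the fibre problems. No constraint qualification is needed (Theorem 3.2).
- For normal extremals, quadratic growth in $L^s$ is equivalent to uniform *global* growth in the fibre problems together with coercivity of the maximized second variation (Theorem 3.3). Strong quadratic growth is characterized in the same way by uniform *local* growth (Theorem 3.4). The two notions are different.
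- If $g$ does not depend on $u$, the fibre principle is Pontryagin's principle. This solves both problems of [2] (Corollary 3.5).
- The global fibre minimizer may switch branches across a hypersurface, and then quadratic growth in $L^s$-neighbourhoods fails. For a smooth transversal interface and no integral constraints, we characterize the growth property that replaces it. The second variation acquires a surface term (Theorem 3.7).

Second order sufficient conditions are known for the FitzHugh–Nagumo system controlled through its diffusing component [7], and for a class of state constrained reaction–diffusion systems [5]. See [6] for strong solutions of scalar equations. We know of no earlier characterization of quadratic growth for partially diffusive systems with control in the ODE.

Several ideas used here come from elsewhere. That variations along characteristics lead to ODE control problems, and so to a first order condition stronger than Pontryagin's, is the variational maximum principle for hyperbolic equations of Srochko [14]. The role of the fibres in the stability of uncontrolled systems is shown in [11]. Splitting a perturbation into large and small parts goes back to [12, 4] and is central in [1, 2]. Second order conditions in Pontryagin form for ODEs are proved in [12, 3]. Nonunique Lagrange multipliers and the density of radial critical directions are treated in [15]. Surface terms appear for bang-bang controls in [8].

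Section 2 collects the tools. Section 3 states the problems and the results, and gives examples. Section 4 proves the decomposition of the cost, and section 5 contains the proofs of the main results.

## 2. Preliminaries

Let $\Omega\subset\mathbb R^d$ be bounded, open and smooth, and put $Q=(0,T)\times\Omega$. The matrix $D$ is diagonal with positive diagonal entries. We write $\|\cdot\|_s$ for the norm of $L^s(Q)$, and $\|\cdot\|=\|\cdot\|_2$. For $f$ defined on $Q$, $|f|_s$ is the norm of $f(\cdot,x)$ in $L^s(0,T)$, which is a function of $x$. We set $\mathcal V^s=W^{1,s}(0,T;L^s)\cap L^s(0,T;W^{2,s}\cap W_0^{1,s})$ and $\mathcal Z=C([0,T];H^{3/4}(\Omega))$. We use three standard facts.

**(P1)** Let $\partial_tz-D\Delta z=f$ with zero initial and Dirichlet data. Then $\|z\|_{\mathcal V^s}\le C_s\|f\|_s$ for $2\le s<\infty$, and $\mathcal V^s\subset C(\overline Q)$ for $s>(d+2)/2$ [10]. The map $f\mapsto z$ is bounded into $L^\infty(0,T;H_0^1)\cap H^1(0,T;H^{-1})$, both from $L^2(Q)$ and from $L^\infty(0,T;(H^{3/4})^*)$. The latter holds because the heat semigroup maps $(H^{3/4})^*$ into $H^1_0$ with norm $O(t^{-7/8})$.

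**(P2)** Bounded subsets of $L^\infty(0,T;H_0^1)\cap H^1(0,T;H^{-1})$ are relatively compact in $\mathcal Z$ [13, Corollary 4].

**(P3)** For $f\in L^1(\Omega;\mathbb R^l)$ there is an increasing family of measurable sets $(\Omega_\vartheta)_{0\le\vartheta\le1}$ with $\int_{\Omega_\vartheta}f=\vartheta\int_\Omega f$. This follows from Lyapunov's convexity theorem by repeated bisection.

The next lemma is needed only for interfaces. Let $\Gamma\subset\Omega$ be a compact smooth hypersurface without boundary, with unit normal field $\nu$. Let $\mathcal O=\{\pi+\tau\nu(\pi):\pi\in\Gamma,\ |\tau|<\tau_0\}$ be a thin tubular neighbourhood with closure in $\Omega$. We regard $\pi$ and $\tau$ as functions of $x\in\mathcal O$.

**Lemma 2.1.** *Let $\sigma_k\to0$, $\sigma_k>0$, and let $B_k\subset\mathcal O$ satisfy $\int_{B_k}|\tau|\,dx=O(\sigma_k^2)$. Define*
$$h_k(\pi)=\sigma_k^{-1}\int \operatorname{sgn}(\tau)\,1_{B_k}(\pi+\tau\nu(\pi))\,d\tau. \tag{2.1}$$

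(i) *The sequence $h_k$ is bounded in $L^2(\Gamma)$, and $\int_{B_k}|f|\le C\sigma_k\|f\|_{H^{3/4}}$.*

(ii) *Suppose that $h_k\rightharpoonup h$. This limit is unchanged if sets of measure $O(\sigma_k^2)$ are removed from $B_k$. For $f\in C(\overline{\mathcal O})$ and $0\le\kappa\in C(\Gamma)$,*
$$\sigma_k^{-1}\int_{B_k}\operatorname{sgn}(\tau)f\to\int_\Gamma hf,\qquad \liminf_k\,\sigma_k^{-2}\int_{B_k}\kappa(\pi)|\tau|\ge\frac12\int_\Gamma\kappa h^2 .$$

*Proof.* Let $l_\pm(\pi)$ be the lengths of the parts of $B_k$ on the two half-normals at $\pi$. Then
$$\int|\tau|1_{B_k}d\tau\ge\tfrac12(l_+^2+l_-^2)\ge\tfrac12\sigma_k^2h_k^2. \tag{2.2}$$
Hence $\|l_\pm\|_{L^2(\Gamma)}=O(\sigma_k)$. In normal coordinates $H^{3/4}$ embeds in $L^2(\Gamma;C[-\tau_0,\tau_0])$, so (i) follows from the Cauchy–Schwarz inequality.

Removing a set of measure $O(\sigma_k^2)$ changes $h_k$ by $O(\sigma_k)$ in $L^1(\Gamma)$. We may therefore remove $B_k\cap\{|\tau|\ge\delta\}$ for any fixed $\delta>0$. On the remaining part, $f$ and the Jacobian differ from their values on $\Gamma$ by an amount that tends to zero with $\delta$. Now (ii) follows from (2.2) and weak lower semicontinuity. ∎

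## 3. Optimal control problems and main results

Let $X=(y,w)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$ and $u\in\mathbb R^m$. We allow $n_2=0$. The state equation is
$$\begin{aligned}&\partial_ty-D\Delta y+\varphi(t,x,X,u)=0,\qquad \partial_tw=g(t,x,X,u)\quad\text{in }Q,\\ &y=0\ \text{ on }(0,T)\times\partial\Omega,\qquad X(0)=(y_0,w_0).\end{aligned}\tag{3.1}$$
Fix $a,b\in L^\infty(Q;\mathbb R^m)$ with $a<b$ componentwise, and let $\mathcal K_0=\{u:a\le u\le b\text{ a.e.}\}$. For $j=0,\dots,N$ define
$$F_j(u)=\int_Q\ell_j(t,x,X,u)\,dt\,dx+\int_\Omega\Phi_j(x,X(T,x))\,dx .$$
The following assumptions are in force throughout.

**(H1)** The function $y_0\in C(\overline\Omega)$ vanishes on $\partial\Omega$, and $w_0$ is bounded and measurable. The functions $\varphi,g,\ell_j,\Phi_j$ are measurable in $(t,x)$ and $C^2$ in $(X,u)$. On bounded sets of $(X,u)$, they and their derivatives up to order two are bounded and Lipschitz, uniformly in $(t,x)$.

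**(H2)** For $a\le u\le b$, the quantities $-y_i\varphi_i$ ($1\le i\le n_1$) and $w\cdot g$ are at most $c(1+|X|^2)$.

Local existence follows from Duhamel's formula. The maximum principle for $y_i^2$ and Gronwall's lemma give an a priori bound. Thus (3.1) has a unique bounded solution, with $y$ continuous, and the bound is uniform over $\mathcal K_0$.

Given a partition $\{1,\dots,N\}=I\cup I'$, we consider
$$\min F_0(u)\quad\text{s.t.}\quad u\in\mathcal K_0,\quad F_j(u)\le0\ (j\in I),\quad F_j(u)=0\ (j\in I').\tag{$CP_1$}$$
The case $N=0$ is called $(CP_0)$. Fix a feasible control $\bar u$ with state $\bar X=(\bar y,\bar w)$. A bar denotes evaluation at $(\bar X,\bar u)$, and $\delta u=u-\bar u$.

**Definition 3.1.** Suppose that, for some $\varepsilon>0$, $\bar u$ minimizes $F_0$ among the feasible controls satisfying one of the conditions below. We call $\bar u$

- an *$L^s$-weak local solution* ($1\le s<\infty$) if the condition is $\|\delta u\|_s\le\varepsilon$;
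- a *strong local solution* if it is $\|X-\bar X\|_\infty\le\varepsilon$;
- a *$y$-strong local solution* if it is $\|y-\bar y\|_\infty\le\varepsilon$.

We add *with quadratic growth* if $F_0(u)\ge F_0(\bar u)+\alpha\|\delta u\|^2$ for these controls and some $\alpha>0$.

Since $\mathcal K_0$ is bounded, the first notion does not depend on $s$. By Lemma 4.1 below, the third implies the other two.

**Adjoint states.** Put $H_j=\ell_j-p_j\cdot\varphi+q_j\cdot g$, where $(p_j,q_j)$ is the bounded weak solution of
$$-\partial_tp_j-D\Delta p_j=\bar H_{j,y},\qquad-\partial_tq_j=\bar H_{j,w},\qquad (p_j,q_j)(T)=\bar\Phi_{j,X},$$
with $p_j=0$ on the lateral boundary. We regard $H_j$ as a function of $(t,x,X,u)$ and set $\delta H_j(t,x,u)=H_j(t,x,\bar X,u)-\bar H_j$. For any object $A_j$ indexed by $j$, we write $A[\lambda]=\sum_j\lambda_jA_j$.

**Fibre problems.** Let $\mathcal U_x$ be the set of measurable $u:(0,T)\to\mathbb R^m$ with $a(\cdot,x)\le u\le b(\cdot,x)$. For $u\in\mathcal U_x$ let $\hat w$ solve
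$$\dot{\hat w}=g(t,x,\bar y(t,x),\hat w,u),\qquad\hat w(0)=w_0(x),\tag{3.2}$$
and put $\hat X=(\bar y,\hat w)$. The *fibre cost* and the *fibre excess* are
$$J_{j,x}(u)=\int_0^T(\ell_j-p_j\cdot\varphi)(t,x,\hat X,u)\,dt+\Phi_j(x,\hat X(T)),\qquad E_{j,x}(u)=J_{j,x}(u)-J_{j,x}(\bar u(\cdot,x)).$$
Minimizing $J_x[\lambda]$ is an ODE control problem with state in $\mathbb R^{n_2}$. For $0<r\le\infty$ let
$$\mathcal U_x^r=\{u\in\mathcal U_x:|\hat w-\bar w|_\infty<r\},$$
so that $\mathcal U_x^\infty=\mathcal U_x$. For $u\in\mathcal K_0$ we abbreviate $E_{j,x}(u(\cdot,x))$ to $E_{j,x}(u)$.

**Multipliers.** Let $I_0=\{0\}\cup\{j\in I:F_j(\bar u)=0\}$. Consider vectors $\lambda\in\mathbb R^{1+N}$ with $\lambda_j\ge0$ on $I_0$ and $\lambda_j=0$ on $I\setminus I_0$.

- The cone $\Lambda_P$ of *Pontryagin multipliers* consists of those $\lambda$ for which, a.e. in $Q$, $\delta H[\lambda](t,x,u)\ge0$ for all $u\in[a,b]$.
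- The cone $\Lambda_r$ of *fibre multipliers* consists of those $\lambda$ for which, for a.e. $x$, $E_x[\lambda]\ge0$ on $\mathcal U_x^r$.

These cones are closed and convex, and $\Lambda_\infty\subset\Lambda_r\subset\Lambda_P$ by Lemma 4.2. A superscript $1$ indicates the normalization $\lambda_0=1$.

We call $\bar u$ *normal* if the only $\lambda\in\Lambda_P$ with $\lambda_0=0$ is $\lambda=0$. In that case $\Lambda_P^1$ is bounded. Normality is automatic for $(CP_0)$, and it follows from Robinson's constraint qualification in general.

**Variations.** For $v\in L^2(Q;\mathbb R^m)$ define $\omega[v]$ and $Z[v]=(z,e)$, with zero initial and Dirichlet data, by
$$\begin{gathered}\partial_t\omega=\bar g_w\omega+\bar g_uv,\qquad\partial_te=\bar g_yz+\bar g_we,\\ \partial_tz-D\Delta z+\bar\varphi_yz+\bar\varphi_w(\omega+e)+\bar\varphi_uv=0 .\end{gathered}\tag{3.3}$$
The usual linearized state is $(z,\omega+e)$. Primes on $\bar H_j$ and $\bar\Phi_j$ denote Hessians in $(X,u)$ and in $X$. Set
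$$F_j'v=\int_Q\bar H_{j,u}v,\qquad \mathcal Q_j(v)=\int_Q\bar H_j''(z,\omega+e,v)^2+\int_\Omega\bar\Phi_j''\big((z,\omega+e)(T)\big)^2,$$
$$P_{j,x}(v)=\int_0^T\bar H_j''(0,\omega,v)^2dt+\bar\Phi_j''(0,\omega(T))^2 .$$
Thus $P_{j,x}$ is the second variation of the fibre problem.

Call $v$ *tangent* if $v_i\ge0$ where $\bar u_i=a_i$ and $v_i\le0$ where $\bar u_i=b_i$. The *critical cone* $C(\bar u)$ consists of the tangent $v\in L^2$ with $F_j'v\le0$ for $j\in I_0$ and $F_j'v=0$ for $j\in I'$.

### 3.1. Main results for problem $(CP_1)$

**Theorem 3.2.** *If $\bar u$ is an $L^s$-weak local solution, then for every $v\in C(\bar u)$ there is $\lambda\in\Lambda_\infty\setminus\{0\}$ with $\mathcal Q[\lambda](v)\ge0$. If $\bar u$ is a strong local solution, the same holds with $\Lambda_r$ in place of $\Lambda_\infty$, for some $r>0$ independent of $v$.*

Taking $v=0$ gives the fibre principle. In particular, an $L^s$-weak local solution solves almost every fibre problem *globally*.

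We say that condition $(S_r)$ holds if there is $\alpha>0$ such that:

(a) for some $\bar\lambda\in\Lambda_r^1$ and a.e. $x$, $\ E_x[\bar\lambda](u)\ge\alpha|u-\bar u|_2^2$ for all $u\in\mathcal U_x^r$;

(b) $\max_{\lambda\in\Lambda_r^1}\mathcal Q[\lambda](v)\ge\alpha\|v\|^2$ for all $v\in C(\bar u)$.

**Theorem 3.3.** *Let $\bar u$ be normal. The following are equivalent.*

(i) *$\bar u$ is an $L^s$-weak local solution with quadratic growth.*

(ii) *$\bar u$ is a $y$-strong local solution with quadratic growth.*

(iii) *Condition $(S_\infty)$ holds.*

**Theorem 3.4.** *Let $\bar u$ be normal. Then $\bar u$ is a strong local solution with quadratic growth if and only if $(S_r)$ holds for some $r>0$.*

If $g$ does not depend on $u$, then $\hat w=\bar w$ and $E_x[\lambda](u)=\int_0^T\delta H[\lambda]\,dt$. Hence $\Lambda_r=\Lambda_P$ for every $r$. With Lemma 4.2(iii), this gives the following.

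**Corollary 3.5.** *Suppose that $g$ does not depend on $u$, or that $n_2=0$. Then Theorem 3.2 holds with $\Lambda_P$ as the set of multipliers. If $\bar u$ is normal, the three notions of quadratic growth coincide. They hold if and only if there are $\alpha>0$ and $\bar\lambda\in\Lambda_P^1$ such that*
$$\delta H[\bar\lambda](t,x,u)\ge\alpha|u-\bar u(t,x)|^2\quad\text{for all }u\in[a,b],\text{ a.e. in }Q,\tag{3.4}$$
*and $\max_{\lambda\in\Lambda_P^1}\mathcal Q[\lambda](v)\ge\alpha\|v\|^2$ on $C(\bar u)$.*

For $n_2=0$ and $n_1=m=1$, this is the characterization asked for in [2, section 3.3].

### 3.2. Main results for problem $(CP_0)$

Here $\lambda=1$, and we drop it from the notation. For strong solutions with inactive bounds, the criterion of [2] survives.

**Proposition 3.6.** *Suppose that $a<\bar u<b$ a.e. Then $\bar u$ is a strong local solution of $(CP_0)$ with quadratic growth if and only if, for some $\alpha>0$, (3.4) holds and $\mathcal Q(v)\ge\alpha\|v\|^2$ on $L^2$.*

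Condition $(S_\infty)$ requires the fibre minimizers to be unique, uniformly in $x$. We now allow two of them to tie on a hypersurface. Let $\Gamma$ and $\mathcal O$ be as in section 2.

Consider two measurable *branches* $u^\pm(\cdot,x)\in\mathcal U_x$, $x\in\overline{\mathcal O}$, such that $\bar u=u^\pm$ where $\pm\tau>0$. The competing control is $\tilde u=u^\mp$ where $\pm\tau>0$. Each branch has a fibre state $w^\pm$, given by (3.2). It also has a fibre adjoint $q^\pm$, which solves $-\dot q^\pm=H_w$ with $q^\pm(T)=\Phi_w$. Here the derivatives are evaluated at $(\bar y,w^\pm,u^\pm)$, and $H$ is formed with $(p,q^\pm)$. We write $[f]=f^--f^+$ for the difference between the values of $f$ along the two branches.

**(H3)** There are $c_0>0$ and $\kappa\in C(\Gamma)$ such that, for $x\in\mathcal O\setminus\Gamma$:

(i) $|u^+-u^-|_2\ge c_0$, and $E_x(u)\ge E_x(\tilde u)$ whenever $u\in\mathcal U_x$ and $|u-\tilde u|_2\le c_0$;

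(ii) $E_x(\tilde u)=\kappa(\pi)|\tau|+o(|\tau|)$, uniformly as $\tau\to0$.

Moreover, $x\mapsto([\varphi](\cdot,x),[H_y](\cdot,x),[\Phi_y](x))$ is continuous on $\overline{\mathcal O}$, the first two entries being taken in $L^2(0,T)$.

Under (H3), condition $(S_\infty)$ fails. The appropriate measure of growth is $\gamma(u)=\int_\Omega\rho_x(u)\,dx$, where
$$\rho_x(u)=\min\{|u-\bar u|_2^2,\ |\tau|+|u-\tilde u|_2^2\}\ \text{ in }\mathcal O,\qquad\rho_x(u)=|u-\bar u|_2^2\ \text{ elsewhere.}$$

A function $h\in L^2(\Gamma)$ represents a normal displacement of the interface. Define $Z[v,h]=(z,e)$ by adding the measure $[\varphi]h\,\delta_\Gamma$ to the left side of the last equation in (3.3). Put
$$\mathcal Bz=\int_0^T[H_y]\cdot z\,dt+[\Phi_y]\cdot z(T).$$
Let $\mathcal Q_\Gamma(v,h)$ be the expression defining $\mathcal Q(v)$, computed with $Z[v,h]$, plus the surface term
$$\int_\Gamma\big(\kappa h^2+2h\,\mathcal Bz\big).$$

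**Theorem 3.7.** *Consider $(CP_0)$ and assume (H3). If $\bar u$ is an $L^s$-weak local solution, then $\mathcal Q_\Gamma\ge0$ on $C(\bar u)\times L^2(\Gamma)$. Moreover, the following are equivalent.*

(i) *For some $\alpha,\varepsilon>0$, $F_0(u)\ge F_0(\bar u)+\alpha\gamma(u)$ for all $u\in\mathcal K_0$ with $\|\delta u\|_1\le\varepsilon$.*

(ii) *For some $\alpha,\varepsilon>0$, the same inequality holds for all $u\in\mathcal K_0$ with $\|y-\bar y\|_\infty\le\varepsilon$.*

(iii) *For some $\alpha>0$, $E_x\ge\alpha\rho_x$ on $\mathcal U_x$ for a.e. $x$, and*
$$\mathcal Q_\Gamma(v,h)\ge\alpha\big(\|v\|^2+\|h\|_{L^2(\Gamma)}^2\big)\quad\text{on }C(\bar u)\times L^2(\Gamma).$$

### 3.3. Examples and remarks

In the examples $T=1$, all variables are scalar, the initial data vanish and $\partial_tw=u$. The Hamiltonian is quadratic and strictly convex in $u$.

*Example 3.8 (Pontryagin's principle and coercivity do not suffice).* This example is modelled on one of Dunn [9]. Let $\Omega=(0,1)$, $\partial_ty-\Delta y=w$, $0\le u\le1$, and
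$$F_0(u)=\int_Q\big(xu+\tfrac12u^2\big)-\tfrac32\int_\Omega w(1,x)^2dx.$$
At $\bar u=0$ the adjoint states vanish, (3.4) holds and $C(\bar u)=\{0\}$. Yet $F_0(c1_{\{x<c\}})=-c^3/2$ for $0<c<1$. So $\bar u$ is not a local minimizer, even in $L^\infty$.

For the next two examples let $-1\le u\le2$. For $|\psi|\le1/6$ put
$$f_\psi(c)=c^2(1-c)^2+\psi c^2(3-2c).$$
Since $f_\psi'(c)=2c(1-c)(1-2c+3\psi)$, the points $0$ and $1$ are uniformly nondegenerate local minimizers, with values $0$ and $\psi$. Define
$$G_\psi(u)=\tfrac12\int_Qu^2+\int_\Omega\Big(f_\psi(w(1,x))-\tfrac12w(1,x)^2\Big)dx .$$
On each fibre the integrand equals $\frac12|u-c|_2^2+f_\psi(c)$, where $c=\int_0^1u\,dt$.

*Example 3.9 (a continuum of strong solutions).* Let $\partial_ty-\Delta y=\sin w\,\sin(w-t)$ and $F_0=G_{1/6}+\frac12\|y\|^2$. For every measurable $B\subset\Omega$, the control $u_B=1_B(x)$ has $y=0$ and cost $|B|/6$. By the formula above, it is a strong local solution with quadratic growth. If $|B|>0$, it is not an $L^s$-weak local solution, since removing a small part of $B$ lowers the cost. Hence Corollary 3.6 and Theorem 3.7 of [2] do not extend to (3.1).

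*Example 3.10 (the surface term matters).* Let $\psi_1$ be smooth, with $|\psi_1|\le1$, $\psi_1=\tau$ on $\mathcal O$, and $\psi_1\neq0$ on $\overline\Omega\setminus\Gamma$. Take $0<\kappa\le1/6$, $\bar u=1_{\{\psi_1<0\}}$ and $\partial_ty-\Delta y=w$, with cost
$$F_0=G_{\kappa\psi_1}-\tfrac\beta2\|y-\bar y\|^2 .$$
Then $p=0$, (H3) holds with $u^+=0$ and $u^-=1$, and $E_x\ge\alpha\rho_x$ for some $\alpha>0$.

For small $\beta>0$, independent of $\kappa$, the control $\bar u$ is a strong local solution with quadratic growth. On the other hand,
$$\mathcal Q_\Gamma(0,h)=\kappa\|h\|^2_{L^2(\Gamma)}-\beta\|z\|^2,\qquad\partial_tz-\Delta z=th\,\delta_\Gamma.$$
For fixed $\beta>0$ and $h\ne0$, this is negative when $\kappa$ is small. Then $\bar u$ solves every fibre problem globally but is not an $L^s$-weak local solution. For fixed $\kappa$ and small $\beta$, condition (iii) of Theorem 3.7 holds instead.

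We do not treat pointwise state constraints, or interfaces combined with integral constraints.

## 4. Second order expansions and decomposition results

For $u\in\mathcal K_0$ with state $X=(y,w)$, solve (3.2) on each fibre and write
$$\omega=\hat w-\bar w,\qquad Z=(z,e)=X-\hat X=(y-\bar y,\,w-\hat w).$$
The solutions of the linear system (3.3) will always carry brackets. Constants are uniform in $u$, in $x$, and in $\lambda$ ranging over a bounded set. We usually omit $j$, $\lambda$ and the arguments $(t,x)$.

**Lemma 4.1.** *We have*
$$|\omega|_\infty\le C|\delta u|_1,\qquad|\omega-\omega[\delta u]|_\infty\le C|\delta u|_2^2,\qquad|e(t,x)|\le C\int_0^t|z(t',x)|\,dt',\tag{4.1}$$
*and $\|z\|_{\mathcal V^s}\le C_s\|\delta u\|_s$ for $2\le s<\infty$. In particular, $\|z\|_\infty\to0$ as $\|\delta u\|_1\to0$. Each $F_j$ is continuous on $\mathcal K_0$ for the $L^1$ norm.*

*Proof.* The bounds (4.1) follow from Gronwall's lemma. For the second one, note that $\omega-\omega[\delta u]$ solves the linearized ODE with forcing $O(|\omega|^2+|\delta u|^2)$. Next,
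$$\partial_tz-D\Delta z=-f-f',\qquad f=\varphi(\hat X,u)-\bar\varphi,\quad f'=\varphi(X,u)-\varphi(\hat X,u).\tag{4.2}$$
Here $\|f\|_s\le C\|\delta u\|_s$ and $|f'|\le C(|z|+\int_0^t|z|)$. Duhamel's formula and Gronwall's lemma give $\|z\|_s\le C\|\delta u\|_s$, and (P1) gives the stated bound. These estimates hold with any element of $\mathcal K_0$ in place of $\bar u$, which proves continuity. ∎

Set $R_x(v)=P_x(v)-\int_0^T\bar H_{uu}v^2dt$ and $|z|_*=|z|_2+|z(T,x)|$. The bilinear form associated with $R_x$ satisfies
$$|R_x(v,v')|\le C|v|_1|v'|_1.\tag{4.3}$$

**Lemma 4.2.** (i) *For $u\in\mathcal U_x$,*
$$E_x(u)=\int_0^T\delta H\,dt+O(|\omega|_\infty|\delta u|_2)=\int_0^T\delta H\,dt+\tfrac12R_x(\delta u)+O(|\delta u|_1|\delta u|_2^2).\tag{4.4}$$

(ii) *For $u\in\mathcal K_0$ we have $F(u)-F(\bar u)=\int_\Omega(E_x(u)+I_x)\,dx$, where*
$$I_x=\int_0^T\big(H(X,u)-H(\hat X,u)-\bar H_XZ\big)dt+\big(\Phi(X)-\Phi(\hat X)-\bar\Phi_XZ\big)(T).\tag{4.5}$$
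*Moreover,*
$$\Big|\int_\Omega I_x\Big|\le C\|z\|_\infty\|\delta u\|,\qquad F(u)-F(\bar u)=F'\delta u+O(\|\delta u\|^2).\tag{4.6}$$

(iii) *Let $\alpha\ge0$. If $E_x[\lambda](u)\ge\alpha|\delta u|_2^2$ on $\mathcal U_x^r$ for a.e. $x$, then $\delta H[\lambda]\ge\alpha|u-\bar u|^2$ on $[a,b]$, a.e. in $Q$.*

*Proof.* (i) Integrating the derivative of $q\cdot\omega$ over $(0,T)$ gives
$$E_x(u)=\int_0^T\big(H(\hat X,u)-\bar H-\bar H_w\omega\big)dt+\big(\Phi(\hat X)-\bar\Phi-\bar\Phi_w\omega\big)(T).\tag{4.7}$$
The integrand equals
$$\delta H+\big(\bar H_{wu}\delta u+O(|\delta u|^2)\big)\cdot\omega+\tfrac12\bar H_{ww}\omega^2+O\big((|\delta u|+|\omega|)|\omega|^2\big).$$
The terminal term is expanded in the same way, and (4.1) yields (4.4).

(ii) Test the equation for $X-\bar X$ with $(p,q)$. This gives
$$F(u)-F(\bar u)=\int_Q\big(H(X,u)-\bar H-\bar H_X(X-\bar X)\big)+\int_\Omega\big(\Phi(X)-\bar\Phi-\bar\Phi_X(X-\bar X)\big)(T).$$
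Subtracting (4.7) gives (4.5). By (4.1), $|I_x|\le C|z|_*(|z|_*+|\delta u|_2)$. The norm of $|z|_*$ in $L^2(\Omega)$ is at most $C\min\{\|z\|_\infty,\|\delta u\|\}$. Together with (4.4), this proves (4.6).

(iii) Fix a rational $\theta\in[0,1]^m$. Let $u_i=a_i+\theta_i(b_i-a_i)$ on a time interval of length $\epsilon$, and $u=\bar u$ elsewhere. Then $u\in\mathcal U_x^r$ for small $\epsilon$, and $E_x(u)=\int\delta H\,dt+O(\epsilon^2)$. Apply Lebesgue's differentiation theorem and the density of the rational $\theta$. ∎

Define
$$K(v)=\mathcal Q(v)-\int_\Omega P_x(v)\,dx.$$
With $Z=Z[v]$ and $\omega=\omega[v]$, this reads
$$K(v)=\int_Q\big(2(\bar H_{Xw}\omega+\bar H_{Xu}v)\cdot Z+\bar H_{XX}Z^2\big)+\int_\Omega\big(2\bar\Phi_{Xw}\omega\cdot Z+\bar\Phi_{XX}Z^2\big)(T).\tag{4.8}$$
By (P1) and (P2), $v\mapsto Z[v]$ is compact into $C([0,T];L^2)$. Hence $K$ is weakly sequentially continuous. The next theorem shows that, to second order, the fibres interact only through $K$.

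**Theorem 4.3.** *Let $u_k\in\mathcal K_0$ and $\sigma_k\to0^+$ satisfy $v_k=(u_k-\bar u)/\sigma_k\rightharpoonup v$ in $L^2$. Then*
$$F(u_k)-F(\bar u)=\int_\Omega E_x(u_k)\,dx+\tfrac12\sigma_k^2K(v)+o(\sigma_k^2).$$

*Proof. Step 1.* Let $\chi$ be $\varphi$ or $H_X$. The quotient $(\chi(\hat X_k,u_k)-\bar\chi)/\sigma_k$ is bounded in $L^2(Q)$. By (4.1), it differs from $\bar\chi_w\omega[v_k]+\bar\chi_uv_k$ by $O(\sigma_k)$ in $L^1(Q)$. It therefore converges weakly in $L^2$ to $\bar\chi_w\omega[v]+\bar\chi_uv$. The same argument applies to $\Phi_X$ at time $T$.

*Step 2.* By Lemma 4.1 and (P2), a subsequence of $z_k/\sigma_k$ converges in $\mathcal Z$. We have $\partial_te_k=G_kZ_k$, where
$$G_k=\int_0^1g_X(\hat X_k+\vartheta Z_k,u_k)\,d\vartheta$$
is bounded and tends to $\bar g_X$ in measure. Gronwall's lemma and dominated convergence show that $Z_k/\sigma_k$ converges in $C([0,T];L^2)$ to some $Z^*=(z^*,e^*)$ with $\partial_te^*=\bar g_XZ^*$. Similarly, $f_k'/\sigma_k\to\bar\varphi_XZ^*$ in $L^2$. Passing to the limit in (4.2) with Step 1, we find $Z^*=Z[v]$. So the whole sequence converges.

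*Step 3.* The integrand in (4.5) is
$$(H_X(\hat X_k,u_k)-\bar H_X)\cdot Z_k+\tfrac12M_kZ_k^2,$$
where $M_k$ is bounded and tends to $\bar H_{XX}$ in measure. The terminal term has the same form. Steps 1 and 2 give $\sigma_k^{-2}\int_\Omega I_x\to\frac12K(v)$. ∎

Under (H3), put
$$K_\Gamma(v,h)=\mathcal Q_\Gamma(v,h)-\int_\Omega P_x(v)\,dx-\int_\Gamma\kappa h^2.$$
The measure $[\varphi]h\,\delta_\Gamma$ belongs to $L^\infty(0,T;(H^{3/4})^*)$. By (P1), (P2) and the trace theorem, $K_\Gamma$ is well defined and weakly sequentially continuous.

**Theorem 4.4.** *Assume (H3). Let $u_k\in\mathcal K_0$, $\sigma_k\to0^+$ and $B_k\subset\mathcal O$ satisfy*
$$\int_{B_k}\big(|\tau|+|u_k-\tilde u|_2^2\big)dx=O(\sigma_k^2).$$
*Suppose that $1_{\Omega\setminus B_k}(u_k-\bar u)/\sigma_k\rightharpoonup v$, and that the functions (2.1) converge weakly to $h$. Then*
$$F_0(u_k)-F_0(\bar u)=\int_\Omega E_x(u_k)\,dx+\tfrac12\sigma_k^2K_\Gamma(v,h)+o(\sigma_k^2).$$

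*Proof.* By Lemma 2.1(i), $|B_k|=O(\sigma_k)$, and $1_{B_k}f_k$ is $O(\sigma_k)$ in $L^\infty(0,T;(H^{3/4})^*)$. The remaining part of $f_k$ is $O(\sigma_k)$ in $L^2(Q)$. Apply (P1) to these two parts of (4.2), and Gronwall's lemma to $f_k'$. By (P2), $z_k/\sigma_k$ is relatively compact in $\mathcal Z$.

On $B_k$ we have
$$f_k=\operatorname{sgn}(\tau)[\varphi]+O(|u_k-\tilde u|+|u_k-\tilde u|_1).$$
After division by $\sigma_k$, the error is bounded in $L^2$ and supported in sets of vanishing measure, so it tends weakly to zero. Lemma 2.1(ii) gives $1_{B_k}f_k/\sigma_k\to[\varphi]h\,\delta_\Gamma$ in distributions.

Step 1 of the previous proof applies outside $B_k$, and Step 2 applies on all of $Q$. Hence $Z_k/\sigma_k\to Z[v,h]=(z^*,e^*)$, the first component converging in $\mathcal Z$. By Step 3, $\sigma_k^{-2}\int_{\Omega\setminus B_k}I_x$ tends to one half of (4.8), computed with $Z[v,h]$.

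It remains to treat $B_k$. Since $\partial_te=g(X,u)-g(\hat X,u)$, an integration by parts gives
$$\int_0^T\big(H(X,u)-H(\hat X,u)-\bar H_we\big)dt-\bar\Phi_we(T)=\int_0^T\big((\ell-p\cdot\varphi)(X,u)-(\ell-p\cdot\varphi)(\hat X,u)\big)dt .$$
The same identity holds if $q$, $\bar H_w$ and $\bar\Phi_w$ are replaced by the corresponding objects along the branch $\tilde u$. Make this replacement in (4.5) and expand around that branch. We obtain
$$I_x=\operatorname{sgn}(\tau)\,\mathcal Bz_k+O\big(|z_k|_*(|z_k|_*+|u_k-\tilde u|_2)\big).$$
Strong convergence gives $\int_{B_k}|z_k|_*^2=o(\sigma_k^2)$, so the error integrates over $B_k$ to $o(\sigma_k^2)$.

By Lemma 2.1(i), the functionals $\zeta\mapsto\sigma_k^{-1}\int_{B_k}\operatorname{sgn}(\tau)\mathcal B\zeta$ are uniformly bounded on $\mathcal Z$. By Lemma 2.1(ii), they converge to $\int_\Gamma h\,\mathcal B\zeta$ on the dense set of smooth $\zeta$. Therefore $\sigma_k^{-2}\int_{B_k}I_x\to\int_\Gamma h\,\mathcal Bz^*$. ∎

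## 5. Proofs of the main results

Fix a countable $L^2$-dense set of measurable functions $\theta:(0,T)\to[0,1]^m$. Let $\mathcal D\subset\mathcal K_0$ consist of the controls with components $a_i+\theta_i(b_i-a_i)$. Their restrictions to a fibre are dense in $\mathcal U_x$. The maps $u\mapsto\hat w$, $E_x$ and $\rho_x$ are continuous for $|\cdot|_2$.

### 5.1. Proofs of the main results for problem $(CP_1)$

**Proposition 5.1.** *Let $\alpha\ge0$, $\varepsilon_0>0$ and $0<r\le\infty$. Suppose that $F_0(u)\ge F_0(\bar u)+\alpha\|\delta u\|^2$ for all feasible $u$ with $\|\delta u\|_1\le\varepsilon_0$ and $\|w-\bar w\|_\infty<r$. Then for each $v\in C(\bar u)$ there is $\lambda\in\Lambda_r\setminus\{0\}$ such that*
$$E_x[\lambda](u)\ge\alpha\lambda_0|\delta u|_2^2\ \text{ on }\mathcal U_x^r\text{ for a.e. }x,\qquad\tfrac12\mathcal Q[\lambda](v)\ge\alpha\lambda_0\|v\|^2.\tag{5.1}$$

*Proof.* Replacing $\ell_0$ by $\ell_0-\alpha|u-\bar u|^2$ changes neither the adjoint states nor $C(\bar u)$. We may thus assume $\alpha=0$. Vectors below are indexed by $I_0\cup I'$. In Steps 1 and 2 we assume that $v$ is *radial*, meaning that $v$ is bounded and $\bar u+\varepsilon v\in\mathcal K_0$ for small $\varepsilon>0$.

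*Step 1: test controls.* Let $\mathcal W=\{u\in\mathcal K_0:\|\hat w-\bar w\|_\infty<r\}$, and put $\mathbf E(u)=(\int_\Omega E_{j,x}(u)\,dx)_j$. Given $u^1,\dots,u^l\in\mathcal W$, apply (P3) to the function $x\mapsto(1,(E_{j,x}(u^i))_{i,j})$. For $\theta$ in a bounded subset of $\mathbb R_+^l$ and small $\varepsilon$, set
$$\vartheta_i=\varepsilon^2(\theta_1+\dots+\theta_i),\qquad B^i=\Omega_{\vartheta_i}\setminus\Omega_{\vartheta_{i-1}},\qquad\vartheta_0=0.$$
Let $u_{\varepsilon,\theta}$ equal $u^i$ on $(0,T)\times B^i$ and $\bar u+\varepsilon v$ elsewhere. This control depends continuously on $\theta$ in $L^1$. By Lemma 4.1, it lies in the neighbourhood of the statement for small $\varepsilon$.

By (4.4), uniformly in $x$,
$$E_{j,x}(\bar u+\varepsilon v)=\varepsilon\int_0^T\bar H_{j,u}v\,dt+\tfrac12\varepsilon^2P_{j,x}(v)+O(\varepsilon^3).\tag{5.2}$$
The sets $B^i$ have measure $O(\varepsilon^2)$. Hence $(u_{\varepsilon,\theta}-\bar u)/\varepsilon\rightharpoonup v$ along any sequence with $\varepsilon\to0$ and $\theta$ bounded. Theorem 4.3 gives, uniformly in $\theta$,
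$$F(u_{\varepsilon,\theta})-F(\bar u)=\varepsilon F'v+\varepsilon^2\Big(\tfrac12\mathcal Q(v)+\sum_i\theta_i\mathbf E(u^i)\Big)+o(\varepsilon^2).\tag{5.3}$$

*Step 2: separation.* Let $S$ be the cone of vectors that are nonnegative on $I_0$ and zero on $I'$. Consider the convex set
$$\mathcal C=\tfrac12\mathcal Q(v)+\operatorname{cone}\mathbf E(\mathcal W)+S,$$
where cone denotes the convex conic hull. We claim that $0\notin\operatorname{int}\mathcal C$.

Otherwise there is a simplex with vertices in $\mathcal C$ that contains $0$ in its interior. Using barycentric coordinates, write its points as
$$c=\tfrac12\mathcal Q(v)+\sum_i\theta_i(c)\mathbf E(u^i)+\varsigma(c),$$
with finitely many $u^i\in\mathcal W$ and continuous maps $\theta(c)\ge0$ and $\varsigma(c)\in S$. By (5.3), the continuous maps
$$\Psi_\varepsilon(c)=\varepsilon^{-2}\big(F(u_{\varepsilon,\theta(c)})-F(\bar u)-\varepsilon F'v\big)+\varsigma(c)$$
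converge uniformly to the identity.

Choose an interior point $c^*$ that is negative on $I_0$ and zero on $I'$. Brouwer's theorem, applied to $c\mapsto c^*+c-\Psi_\varepsilon(c)$ on a small ball around $c^*$, gives a solution of $\Psi_\varepsilon(c)=c^*$ for small $\varepsilon$. The corresponding control satisfies the equalities and strictly decreases $F_j$ for all $j\in I_0$. It satisfies the inactive inequalities by continuity. This contradicts the hypothesis and proves the claim.

There is therefore $\lambda\ne0$ with $\lambda\cdot c\ge0$ on $\mathcal C$. We extend it by zero on $I\setminus I_0$. Then $\lambda_j\ge0$ on $I_0$, $\mathcal Q[\lambda](v)\ge0$, and $\int_\Omega E_x[\lambda](u)\,dx\ge0$ for all $u\in\mathcal W$.

Take $u\in\mathcal D$ and a rational $r'<r$. Use $u$ on the fibres where $|\hat w-\bar w|_\infty\le r'$ and $E_x[\lambda](u)<0$, and use $\bar u$ elsewhere. The resulting control lies in $\mathcal W$, so these fibres form a null set. By density, $\lambda\in\Lambda_r$.

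*Step 3: general critical directions.* The sets $Q_k=\{|v|\le k,\ a\le\bar u+v/k\le b\}$ increase to $Q$, up to a null set. Let $V_0$ be the space of products $fv$, where $f$ is a bounded scalar function vanishing outside some $Q_k$. Choose finitely many $f_iv\in V_0$ whose images under $F'$ form a basis of $F'V_0$. This space is finite dimensional, so it contains $F'v$. Hence
$$F'(v-1_{Q_k}v)=\sum_i\beta_{k,i}F'(f_iv),\qquad\beta_{k,i}\to0.$$
For large $k$, the directions $v^k=(1_{Q_k}+\sum_i\beta_{k,i}f_i)v$ are radial. They satisfy $F'v^k=F'v$ and converge to $v$. Apply Step 2 to each $v^k$, normalize the multipliers by $|\lambda|=1$, and pass to a limit point. ∎

*Proof of Theorem 3.2.* Apply Proposition 5.1 with $\alpha=0$. For an $L^s$-weak solution take $r=\infty$. For a strong solution take $r$ small. The hypothesis then holds because $\|y-\bar y\|_\infty\to0$ as $\|\delta u\|_1\to0$. ∎

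The next lemma replaces the Legendre form assumption. The normalized perturbations need not converge strongly, and $\int_\Omega P_x$ need not be weakly lower semicontinuous. We therefore compare them with a *sequence* of critical directions.

**Lemma 5.2.** *Let $u_k\in\mathcal K_0$, $\sigma_k\to0^+$ and $v_k=(u_k-\bar u)/\sigma_k\rightharpoonup v\in C(\bar u)$. There are $\hat v_k\in C(\bar u)$ with $\hat v_k\rightharpoonup v$ that have the following property. Let $\alpha\ge0$, and let $(\lambda_k)$ be bounded. Suppose that $\delta H[\lambda_k]\ge\alpha|u-\bar u|^2$ on $[a,b]$ a.e., and that $E_x[\lambda_k](u_k)\ge\alpha|u_k-\bar u|_2^2$ for a.e. $x$. Then*
$$\sigma_k^{-2}\int_\Omega E_x[\lambda_k](u_k)\,dx\ge\frac12\int_\Omega P_x[\lambda_k](\hat v_k)\,dx+\alpha\big(\|v_k\|^2-\|\hat v_k\|^2\big)-o(1).\tag{5.4}$$

*Proof. Step 1: truncation.* Let $Y_i$ be the set where $\bar u_i\in\{a_i,b_i\}$ and $v_i=0$. Let $v_k^0$ have components $1_{Y_i}v_{k,i}$. These components have a pointwise sign independent of $k$ and tend weakly to zero. Hence $\|v_k^0\|_1\to0$.

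Choose $L_k\to\infty$ such that $L_k\sigma_k\to0$ and $L_k\|v_k^0\|_1\to0$. Define
$$\Omega_k=\{x:|v_k|_2\le L_k^{1/2}\},\qquad A_k=\{(t,x):x\in\Omega_k,\ |v_k(t,x)|\le L_k\},\qquad v_k^A=1_{A_k}v_k .$$
Since $|Q\setminus A_k|\to0$, we have $v_k^A\rightharpoonup v$.

Let $x\in\Omega_k$. Then
$$|v_k-v_k^A|_1\le|v_k|_2^2/L_k\le L_k^{-1/2}|v_k|_2.$$
By (4.3), $R_x(v_k)\ge R_x(v_k^A)-CL_k^{-1/2}|v_k|_2^2$. The hypothesis on $\delta H$ implies $\bar H_uv_k\ge0$. Therefore, on $A_k$,
$$\sigma_k^{-2}\delta H\ge\tfrac12\bar H_{uu}v_k^2-C\sigma_kL_k|v_k|^2.$$
Outside $A_k$ we have $\sigma_k^{-2}\delta H\ge\alpha|v_k|^2$. Inserting these bounds in (4.4) gives
$$\sigma_k^{-2}E_x(u_k)\ge\tfrac12P_x(v_k^A)+\alpha|v_k-v_k^A|_2^2-C\big(\sigma_kL_k+L_k^{-1/2}\big)|v_k|_2^2 .$$
For $x\notin\Omega_k$, $v_k^A$ vanishes on the fibre, and the same inequality follows from the hypothesis on $E_x$. Integration in $x$ gives (5.4) with $v_k^A$ in place of $\hat v_k$.

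*Step 2: correction.* It suffices to find $\hat v_k\in C(\bar u)$ with $\|\hat v_k-v_k^A\|\to0$. Put $v_k'=1_{A_k}(v_k-v_k^0)$. Then
$$\|v_k'-v_k^A\|^2\le L_k\|v_k^0\|_1\to0.$$
The direction $v_k'$ is tangent, and both $v_k'$ and $v$ belong to
$$V=\{\xi\in L^2:\xi_i=0\text{ on }Y_i\text{ for all }i\}.$$

Let $V_1$ be the subspace of those $\xi\in V$ for which, for some constant $c$, $|\xi_i|\le c|v_i|$ wherever $\bar u_i\in\{a_i,b_i\}$. Truncation shows that $V_1$ is dense in $V$. Hence $F'V_1=F'V$, and $F'$ has a linear right inverse from this finite dimensional space into $V_1$.

Since $F'(v-v_k')\to0$, we obtain $\xi_k\to0$ in $L^2$ with $F'\xi_k=F'(v-v_k')$. Moreover, $|\xi_{k,i}|\le c_k|v_i|$ on the active sets, with $c_k\to0$. The direction
$$\hat v_k=v_k'+\xi_k+c_kv$$
is tangent, and $F'\hat v_k=(1+c_k)F'v$. So $\hat v_k\in C(\bar u)$. ∎

**Proposition 5.3.** *Let $\bar u$ be normal, $\alpha>0$ and $0<r\le\infty$. Suppose that for each $v\in C(\bar u)$ some $\lambda\in\Lambda_r^1$ satisfies (5.1). Let $0<\alpha'<\alpha$. Let $r'<r$ if $r$ is finite, and $r'=\infty$ otherwise. Then there is $\varepsilon>0$ such that*
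$$F_0(u)\ge F_0(\bar u)+\alpha'\|\delta u\|^2$$
*for all feasible $u$ with $\|y-\bar y\|_\infty\le\varepsilon$ and $\|w-\bar w\|_\infty\le r'$.*

*Proof.* Otherwise there are feasible controls $u_k$ with $\|z_k\|_\infty\to0$, $\|w_k-\bar w\|_\infty\le r'$ and
$$F_0(u_k)-F_0(\bar u)<\alpha'\sigma_k^2,\qquad\sigma_k=\|u_k-\bar u\|>0.$$
By (4.1), for large $k$ we have $u_k(\cdot,x)\in\mathcal U_x^r$ for a.e. $x$. Feasibility gives
$$F[\lambda](u_k)-F[\lambda](\bar u)<\alpha'\sigma_k^2\qquad\text{for all }\lambda\in\Lambda_r^1.\tag{5.5}$$
Take the multiplier associated with $v=0$. By (4.6), the left side of (5.5) is at least $\alpha\sigma_k^2-C\|z_k\|_\infty\sigma_k$. Hence $\sigma_k\to0$.

Along a subsequence, $v_k=(u_k-\bar u)/\sigma_k$ converges weakly to a tangent direction $v$. The second relation in (4.6) shows that $v\in C(\bar u)$.

Let $\hat v_k$ be given by Lemma 5.2, and let $\lambda_k\in\Lambda_r^1$ satisfy (5.1) for $\hat v_k$. The $\lambda_k$ are bounded by normality. By Lemma 4.2(iii), they satisfy the hypotheses of Lemma 5.2. Also $K_j(\hat v_k)\to K_j(v)$ for each $j$. Combining (5.5), Theorem 4.3 and (5.4), we obtain
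$$\alpha'>\tfrac12\mathcal Q[\lambda_k](\hat v_k)+\alpha\big(1-\|\hat v_k\|^2\big)-o(1)\ge\alpha-o(1).$$
This is a contradiction. ∎

*Proof of Theorems 3.3 and 3.4.* Suppose that quadratic growth holds in the $L^s$-weak sense or in the strong sense. Proposition 5.1 applies with $\alpha>0$, and with $r=\infty$ or $r$ small, respectively. Normality allows us to take $\lambda_0=1$ in (5.1), and $(S_r)$ follows.

Conversely, assume $(S_r)$. Given $v\in C(\bar u)$, let $\lambda$ attain the maximum in (b), and put $\lambda'=(1-\vartheta)\lambda+\vartheta\bar\lambda$. Then
$$E_x[\lambda']\ge\vartheta\alpha|\delta u|_2^2\ \text{ on }\mathcal U_x^r,\qquad\mathcal Q[\lambda'](v)\ge\big((1-\vartheta)\alpha-C\vartheta\big)\|v\|^2.$$
For a small $\vartheta>0$ independent of $v$, this is the hypothesis of Proposition 5.3, with a smaller constant. We obtain strong quadratic growth, and $y$-strong quadratic growth when $r=\infty$. The latter implies $L^s$-weak quadratic growth by Lemma 4.1. ∎

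### 5.2. Proofs of the main results for problem $(CP_0)$

*Proof of Proposition 3.6.* Either condition implies $\bar H_u=0$, and hence $C(\bar u)=L^2$. Necessity follows from Theorem 3.4 and Lemma 4.2(iii).

For sufficiency we verify part (a) of $(S_r)$. Fix $v_0\in L^2(0,T)$. For any sets $B_k\subset\Omega$ with $0<|B_k|\to0$, the directions $|B_k|^{-1/2}1_{B_k}v_0$ tend weakly to zero, so $K$ tends to zero along them. Coercivity of $\mathcal Q$ therefore gives $P_x(v_0)\ge\alpha|v_0|_2^2$ for a.e. $x$. By separability, the exceptional set can be chosen independently of $v_0$.

Let $u\in\mathcal U_x^r$, with $r\le1$. The first formula in (4.4) gives $E_x(u)\ge\alpha|\delta u|_2^2-Cr|\delta u|_2$. This suffices unless $|\delta u|_2\le2Cr/\alpha$.

In that case put $v^A=\delta u\,1_{\{|\delta u|\le\sqrt r\}}$. Then $|\delta u-v^A|_1\le C'\sqrt r\,|\delta u|_2$. The second formula in (4.4), together with (4.3) and (3.4), gives
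$$E_x(u)\ge\tfrac12P_x(v^A)+\alpha|\delta u-v^A|_2^2-C''\sqrt r\,|\delta u|_2^2\ge\big(\tfrac\alpha2-C''\sqrt r\big)|\delta u|_2^2 .$$
Choose $r$ small and apply Theorem 3.4. ∎

*Proof of Theorem 3.7. Necessity.* Assume the inequality in (i), allowing $\alpha=0$.

Let $u\in\mathcal D$ and $\delta>0$. Suppose that $E_x(u)\le\alpha\rho_x(u)-\delta$ on a set of positive measure. Choose subsets $B_k$ of it with $0<|B_k|\to0$. Let $u_k$ equal $u$ on the fibres over $B_k$ and $\bar u$ elsewhere. Theorem 4.3, with $\sigma_k^2=|B_k|$ and $v=0$, gives
$$F_0(u_k)-F_0(\bar u)\le\alpha\gamma(u_k)-\delta|B_k|+o(|B_k|),$$
a contradiction. By density, $E_x\ge\alpha\rho_x$ on $\mathcal U_x$ for a.e. $x$. In particular Pontryagin's principle holds, so $\bar H_uv=0$ a.e. for every $v\in C(\bar u)$.

Now let $v\in C(\bar u)$ be radial and let $h\in C(\Gamma)$. Let $B_\varepsilon$ be the set where $\tau$ lies between $0$ and $\varepsilon h(\pi)$. Define $u_\varepsilon=\tilde u$ over $B_\varepsilon$ and $u_\varepsilon=\bar u+\varepsilon v$ elsewhere. Since $|u^+-u^-|_2\ge c_0$,
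$$\gamma(u_\varepsilon)=\varepsilon^2\big(\|v\|^2+\tfrac12\|h\|^2_{L^2(\Gamma)}\big)+o(\varepsilon^2).$$
Theorem 4.4, (5.2) and (H3)(ii) give
$$F_0(u_\varepsilon)-F_0(\bar u)=\tfrac12\varepsilon^2\mathcal Q_\Gamma(v,h)+o(\varepsilon^2).$$
Hence $\mathcal Q_\Gamma(v,h)\ge\alpha(2\|v\|^2+\|h\|^2_{L^2(\Gamma)})$. Such pairs $(v,h)$ are dense in $C(\bar u)\times L^2(\Gamma)$, by Step 3 of the proof of Proposition 5.1. This proves the first assertion and (i)$\Rightarrow$(iii).

*Sufficiency.* The implication (ii)$\Rightarrow$(i) follows from Lemma 4.1. Suppose that (iii) holds and (ii) fails. Then there are $u_k\in\mathcal K_0$ with $\|z_k\|_\infty\to0$ and
$$F_0(u_k)-F_0(\bar u)<\sigma_k^2/k,\qquad\sigma_k^2=\gamma(u_k)>0.$$
By (4.6), $\alpha\sigma_k^2\le\sigma_k^2/k+C\|z_k\|_\infty$, so $\sigma_k\to0$.

Let $B_k$ be the set of $x\in\mathcal O$ where $|\tau|+|u_k-\tilde u|_2^2<|u_k-\bar u|_2^2$. Let $u_k'$ equal $\bar u$ over $B_k$ and $u_k$ elsewhere. Along a subsequence, $(u_k'-\bar u)/\sigma_k\rightharpoonup v$ and $h_k\rightharpoonup h$. Theorem 4.4 gives
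$$\sigma_k^{-2}\int_\Omega E_x(u_k)\,dx+\tfrac12K_\Gamma(v,h)\le o(1).\tag{5.6}$$
Since $E_x\ge0$, it follows that $\int_\Omega E_x(u_k')\,dx=O(\sigma_k^2)$. By (4.4), $F_0'v\le0$, so $v\in C(\bar u)$. Lemma 5.2, applied to $u_k'$ with constant $0$, gives $\hat v_k\in C(\bar u)$ with $\hat v_k\rightharpoonup v$ and
$$\sigma_k^{-2}\int_{\Omega\setminus B_k}E_x(u_k)\,dx\ge\frac12\int_\Omega P_x(\hat v_k)\,dx-o(1).$$

Next fix $\delta>0$, and remove from $B_k$ the points where $|\tau|\ge\delta$ or $|u_k-\tilde u|_2>c_0$. They form a set of measure $O(\sigma_k^2)$. On the rest of $B_k$, (H3) gives $E_x(u_k)\ge(\kappa-\eta(\delta))|\tau|$, where $\eta(\delta)\to0$ as $\delta\to0$. Note that $\kappa\ge0$, because $E_x\ge0$. Applying Lemma 2.1(ii) and letting $\delta\to0$, we get
$$\liminf_k\,\sigma_k^{-2}\int_{B_k}E_x(u_k)\,dx\ge\frac12\int_\Gamma\kappa h^2 .$$

Insert both bounds in (5.6) and use the weak continuity of $K_\Gamma$. This gives $\mathcal Q_\Gamma(\hat v_k,h)\le o(1)$. By (iii), $\hat v_k\to0$ and $h=0$. Hence $v=0$ and $K_\Gamma(v,h)=0$. Now (5.6) contradicts $\int_\Omega E_x(u_k)\,dx\ge\alpha\sigma_k^2$. ∎
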